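\documentclass[10pt]{article}
\usepackage[totalwidth=450pt,totalheight=640pt]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\TSL}{\mathrm{2SL}}
\newcommand{\FPT}{\mathrm{FPT}}
\newcommand{\WW}{\mathrm{W}[1]}
\newcommand{\DET}[1]{\textsc{Strong} $\CC_{#1}$-\textsc{Backdoor Detection}}

\title{The Price of Heterogeneous Backdoors\\ into Semilattice Classes of CSP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A strong backdoor set into a heterogeneous class of CSP may use a
different polymorphism for each assignment of its variables. The known
detection algorithm pays for this by branching over all admissible
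operations, once per backdoor variable. We study how much of this price
is necessary, in terms of backdoor size $k$, domain size $d$, arity $r$,
and input size $n$. For semilattice operations, of which there are
$2^{\Theta(d^{3/2})}$, we obtain the running time
$2^{O(kd^{5/4}\log^2 d)}r^k\,2^{d^{O(1)}}n^{O(1)}$. The exponent $5/4$
cannot be lowered unless 3-SAT on $N$ variables is solvable in time
$O(2^{N^{1-\varepsilon}})$ for some $\varepsilon>0$. For 2-semilattice
operations, the exponent $O(kd^2\log d)$ of the known algorithm cannot be
replaced by $k\cdot o(d^2\log d)$ unless $\FPT=\WW$. We also prove,
unconditionally, that the largest minimal constraint languages without a
semilattice polymorphism have $2^{d^{5/4+o(1)}}$ relations.
\end{abstract}

\section{Introduction}

We study the search for strong backdoor sets in instances of the
constraint satisfaction problem (CSP). A set of variables is a strong
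backdoor set if each way of assigning it leaves an instance from a fixed
tractable base class~\cite{WGS}. Gaspers, Misra, Ordyniak, Szeider, and
\v{Z}ivn\'y~\cite{GMOSZ} introduced \emph{heterogeneous} base classes,
where the reason for tractability may change with the assignment. For a
suitable property $\PP$ of $c$-ary operations, their class $\CC_\PP$
contains the instances that have some polymorphism with property $\PP$.
Their main CSP result~\cite[Theorem~10]{GMOSZ} finds a strong
$\CC_\PP$-backdoor set of size at most $k$ in time
\begin{equation}\label{eq:old}
  (|P|\,r\,d)^{k}\cdot d^{O(d^c)}\,n^{O(1)}.
\end{equation}
Here $d$ is the domain size, $r$ the maximum arity, $n$ the input size,
and $P$ the set of operations on the domain with property $\PP$, so that
$|P|\le d^{d^c}$.

The factor $|P|^k$ is the price of heterogeneity. If one operation had to
serve for all assignments, we could guess it at the start and pay $|P|$
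only once. In this paper we ask how far the base $|P|$ can be reduced.

\paragraph{Obstructions}
An \emph{obstruction} is an inclusion-minimal set of relations that has no
polymorphism with property $\PP$. The \emph{Helly number} $h_\PP(d)$ is
the largest size of an obstruction over at most $d$ values. By an argument
of Carbonnel, Cooper, and Hebrard~\cite{CCH}, it can replace $|P|$
in~\eqref{eq:old}. We prove the unconditional bounds in the last column of
the following table, where $\PP_c$ is a property of $c$-ary operations
defined in Section~\ref{sec:hard}.
\begin{center}
\begin{tabular}{lll}
\hline
Property & $\log|P|$ & $\log h_\PP(d)$\\
\hline
min/max & $\Theta(d\log d)$ & $O(\log d)$\\
majority, minority, Mal'cev & $\Theta(d^3\log d)$ & $O(\log d)$\\
semilattice & $\Theta(d^{3/2})$ & $\Omega(d^{5/4})$ and $O(d^{5/4}\log^2 d)$\\
2-semilattice & $(\frac12-o(1))d^2\log d$ & $(\frac12-o(1))d^2\log d$\\
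$\PP_c$, for $c\ge2$ & $\Theta(d^c\log d)$ & $\Theta(d^c\log d)$\\
\hline
\end{tabular}
\end{center}
Large obstructions alone would limit only one branching strategy. We turn
ours into conditional lower bounds against all algorithms.

\paragraph{Semilattice Backdoor Sets}
Our main results concern semilattice operations. They generalize the
polymorphisms of Horn formulas and are among the examples named
in~\cite{GMOSZ}. There are $2^{\Theta(d^{3/2})}$ of them~\cite{KL,KW},
which suggests that $3/2$ is the right exponent. It is $5/4$. We detect
backdoor sets in time $2^{O(kd^{5/4}\log^2d)}r^k\,d^{O(d^2)}n^{O(1)}$
(Theorem~\ref{the:upper}). No exponent below $5/4$ is possible, even with
an additional factor $r^{O(k)}2^{d^{O(1)}}$, under the hypothesis SH that
3-SAT needs time $2^{N^{1-o(1)}}$ (Theorem~\ref{the:sl}).

For the upper bound we sort the semilattices into
$2^{O(d^{5/4}\log^2d)}$ groups, so that within a group the intersection
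of any of their orders is again a semilattice order. For the lower bound
we use the affine plane over $\mathbb Z/p^2\mathbb Z$ to build
semilattices on $\Theta(p^4)$ elements with $\Theta(p^5)$ independent
binary choices, none of which a semilattice polymorphism can avoid making.

\paragraph{Optimality of the General Algorithm}
For 2-semilattice operations~\cite{Bulatov}, the bound~\eqref{eq:old} has
exponent $O(kd^2\log d)$. Unless $\FPT=\WW$, this cannot be improved to
$f(k)\cdot o(d^2\log d)$ for any computable $f$
(Theorem~\ref{the:tsl}). For each $c\ge2$ the same holds for $\PP_c$ with
$d^c\log d$ in place of $d^2\log d$ (Theorem~\ref{the:arity}). Under this
assumption, therefore, the algorithm of~\cite{GMOSZ} has the right
dependence on $d$ when it is taken in its full generality.

\paragraph{Related Work}
The closest work besides~\cite{GMOSZ} is~\cite{CCH}. It shows that
detection is fixed-parameter tractable in $k+r$ for polynomial-time
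recognizable classes whose Helly number is bounded independently of $d$,
and W[2]-hard for many other classes. We measure how fast an unbounded
Helly number grows. The hardness proof for binary constraints
in~\cite[Theorem~13]{GMOSZ} gives each set of a \textsc{Hitting Set}
instance its own domain values. Our reduction needs only
polylogarithmically many values, because it lets different assignments of
the backdoor set test different sets. Deciding whether a semilattice
polymorphism exists is NP-complete (see~\cite{CL}), but this accounts only
for a factor that does not depend on $k$. Counting lattices through short
descriptions goes back to Kleitman and Winston~\cite{KW}, and the plane
that we use is a classical Hjelmslev plane~\cite{Klingenberg}.

\section{Preliminaries}

\paragraph{CSP}
An instance $I$ has a finite set of variables, a finite domain $D$, and a
set of constraints. A constraint consists of a list of distinct variables,
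its \emph{scope}, and a relation over $D$ of matching arity, given by
listing its tuples. The set of these relations is the \emph{language} of
$I$. For an assignment $\tau\colon B\to D$ of a set $B$ of variables, we
obtain $I[\tau]$ by keeping in each constraint the tuples that agree with
$\tau$ and then deleting the coordinates in $B$. A \emph{slice} of a
relation is the result of assigning its first coordinate in this way.

\paragraph{Backdoors}
A set $B$ is a \emph{strong $\CC$-backdoor set} of $I$ if $I[\tau]\in\CC$
for all $\tau\colon B\to D$. The problem \DET{} asks, given $I$ and $k$,
whether there is one with $|B|\le k$. The letters $k,d,r,n$ keep their
meaning from the introduction, and $\log$ is to base two.

\paragraph{Complexity Assumptions}
We refer to~\cite{FG} for parameterized complexity. We use the assumption
$\FPT\ne\WW$ and, separately, the hypothesis SH, which has been put
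forward in place of the Exponential Time Hypothesis~\cite{SH}. It states
that for no $\varepsilon>0$ can 3-SAT on $N$ variables be solved in time
$O(2^{N^{1-\varepsilon}})$. In running times, $o(\lambda(d))$ is meant
effectively: it denotes a function bounded by $O(\lambda(d)/\iota(d))$ for
some computable, nondecreasing, unbounded $\iota$.

\section{Base Classes and Their Obstructions}

An operation $\phi\colon D^c\to D$ \emph{preserves} a relation $R$ if
applying $\phi$ coordinatewise to any $c$ tuples of $R$ gives a tuple of
$R$. It is a \emph{polymorphism} of a language if it preserves all its
relations. Intersections of preserved relations are preserved, and
compositions of polymorphisms are polymorphisms. The operation is
\emph{idempotent} if $\phi(x,\dots,x)=x$ for all $x$.

Following~\cite{GMOSZ}, a \emph{tractable polymorphism property} $\PP$ is
a polynomial-time decidable property of operations of arity at most some
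constant $c$, such that each operation with this property guarantees
polynomial-time solvability. An instance, or a language over $D$, belongs
to $\CC_\PP$ if it has a polymorphism with property $\PP$.

An idempotent commutative binary operation is a \emph{semilattice}
operation if it is associative. It is a \emph{2-semilattice} operation if
$\phi(x,\phi(x,y))=\phi(x,y)$ for all $x,y$. We write $\SL$ and $\TSL$ for
these properties; both are tractable~\cite{JCG,Bulatov}. A semilattice
operation is the join (least upper bound) of the partial order in which
$x\le_\phi y$ means $\phi(x,y)=y$.

Let $\{R_1,\dots,R_h\}$ be an obstruction. By minimality, for each $i$
there is an operation $\phi_i$ with property $\PP$ that preserves every
$R_j$ except $R_i$. We call $\phi_1,\dots,\phi_h$ \emph{witnesses}. They
are pairwise distinct, so $h\le|P|$. The next proposition is the branching
argument of~\cite[Theorem~3]{CCH}, with the dependence on $d$ made
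explicit.

\begin{proposition}\label{pro:branch}
For every tractable polymorphism property $\PP$ of arity at most $c$,
\DET{\PP} can be solved in time
$(h_\PP(d)\,r\,d)^k\,d^{O(d^c)}n^{O(1)}$.
\end{proposition}
\begin{proof}
Membership in $\CC_\PP$ can be tested in time $d^{O(d^c)}n^{O(1)}$ by
trying all operations. Starting from $B'=\emptyset$, test $I[\tau]$ for
all $\tau\colon B'\to D$, and accept if all tests succeed. If some $\tau$
fails and $|B'|<k$, delete constraints of $I[\tau]$ for as long as the
remainder stays outside $\CC_\PP$. At most $h_\PP(d)$ constraints remain.
Branch on adding one of their variables to $B'$.

A strong backdoor set $B\supseteq B'$ contains one of these variables.
Otherwise the remaining constraints would occur unchanged in $I[\tau^*]$
for every extension $\tau^*$ of $\tau$ to $B$. The search tree has depth
at most $k$ and at most $h_\PP(d)\,r$ children per node.
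\end{proof}

\section{Tractability of Backdoor Detection for Semilattices}

In this section we prove the following upper bound.

\begin{theorem}\label{the:upper}
We have $h_\SL(d)\le2^{O(d^{5/4}\log^2d)}$. Hence \DET{\SL} can be solved
in time $2^{O(kd^{5/4}\log^2d)}\,r^k\,d^{O(d^2)}n^{O(1)}$.
\end{theorem}

Fix a domain $D$ of size $d$ and put $b=\max\{4,\lceil d^{1/4}\rceil\}$.
In a semilattice on $D$, an element $x$ is a \emph{lower cover} of $m$ if
$x<m$ and nothing lies strictly between them. Two distinct lower covers of
$m$ have join $m$. Two elements with a common lower bound have a greatest
one, their \emph{meet}. We call $m$ \emph{heavy} if it has more than $b$
lower covers, and \emph{light} otherwise. If there are heavy elements
$v\le m$, we denote their join by $a(m)$.

The idea is to record each heavy element from above and each light element
from below.

\begin{definition}
Fix a linear extension for every semilattice on $D$. The \emph{profile} of
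a semilattice consists of:
\begin{itemize}
\item[(P1)] its linear extension $\prec$;
\item[(P2)] the set of heavy elements and, for each heavy $v$, the set
  $\{u: v\le u\}$;
\item[(P3)] for each light element, its set of lower covers;
\item[(P4)] for each light $m$ such that $a(m)$ is defined, and each lower
  cover $g$ of $m$, the meet of $a(m)$ and $g$, or a mark if there is none.
\end{itemize}
\end{definition}

Part (P2) may contain $\Theta(d^2)$ pairs. Nevertheless it has a short
description.

\begin{lemma}\label{lem:count}
There are at most $2^{O(d^{5/4}\log^2d)}$ profiles.
\end{lemma}
\begin{proof}
It suffices to describe a profile by $O(d)$ lists of elements of total
length $O(d^{5/4}\log d)$. Parts (P1), (P3), (P4) and the set of heavy
elements take $O(db)$ entries. For each heavy $v$ we also list a set
$X(v)$ of exactly $b+1$ lower covers of $v$. Note that
\begin{equation}\label{eq:two}
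  \text{if two elements of $X(v)$ are $\le z$, then $v\le z$.}
\end{equation}
It remains to describe, for each $u\in D$, the set $H_u$ of heavy elements
$v<u$.

Choose a maximal sequence $v_1,\dots,v_t$ in $H_u$ such that each $X(v_j)$
has at most one element in $X(v_1)\cup\dots\cup X(v_{j-1})$. Then there
are pairwise disjoint sets $G_j\subseteq X(v_j)$ of size $b$. By
maximality, $X(v)$ has at least two elements in $\bigcup_jX(v_j)$ for
every $v\in H_u$.

Start with $L=\{v_1,\dots,v_t\}$. As long as $L\neq\emptyset$ and some
lower cover $g$ of $u$ satisfies $v\le g$ for at least $|L|/b$ members $v$
of $L$, select $g$ and remove these members. Let $C_u$ be the set of
selected covers and $L_u$ the final set $L$. Then $|C_u|\le b\ln d+1$. We
list $C_u$ and $L_u$.

These lists determine $H_u$, by induction along $\prec$. Let $M$ consist
of $L_u$ and of all heavy $v$ with $v\le g$ for some $g\in C_u$. The set
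$M$ is known by induction, and $\{v_1,\dots,v_t\}\subseteq M\subseteq H_u$.
By~\eqref{eq:two}, $H_u$ is exactly the set of heavy $v\ne u$ such that
$X(v)$ has at least two elements in $\bigcup_{v'\in M}X(v')$.

We now bound $\ell=|L_u|$. Let $J(u)$ be the number of ordered pairs with
join $u$. We claim that
\begin{equation}\label{eq:joins}
  J(u)\ge \ell b^3/16 .
\end{equation}
Assume $\ell>0$. For each lower cover $g$ of $u$, fewer than $\ell/b$
members of $L_u$ are $\le g$. Every member is $\le g$ for some such $g$,
so $\ell>b$. Let $Y$ be the union of the sets $G_j$ with $v_j\in L_u$;
thus $|Y|=\ell b$. If $v_j\not\le g$, then by~\eqref{eq:two} at most one
element of $G_j$ is $\le g$. Hence at most $(\ell/b)b+\ell=2\ell$ elements
of $Y$ are $\le g$. Let $q$ be the number of lower covers of $u$. We
distinguish two cases.
\begin{enumerate}
\item Suppose $q\ge b^2/8$. A lower cover $g$ and an element $y\in Y$ with
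  $y\not\le g$ have join $u$. Since $b\ge4$, this gives
  $J(u)\ge q(\ell b-2\ell)\ge\ell b^3/16$.
\item Suppose $q<b^2/8$. Two elements of $Y$ have join $u$ unless both are
  $\le g$ for some lower cover $g$. Hence
  $J(u)\ge\ell^2b^2-4q\ell^2\ge\ell^2b^2/2\ge\ell b^3/2$.
\end{enumerate}
This proves~\eqref{eq:joins}. As $\sum_uJ(u)=d^2$, we get
$\sum_u|L_u|\le16d^2/b^3$. The total length of all lists is therefore
$O(db\log d+d^2/b^3)=O(d^{5/4}\log d)$.
\end{proof}

The intersection of two semilattice orders need not be a semilattice
order. The next lemma shows that a common profile prevents this.

\begin{lemma}\label{lem:merge}
Let $\Phi$ be a nonempty set of semilattice operations with the same
profile, and let $\sqsubseteq$ be the intersection of their orders. Then
$\sqsubseteq$ is a semilattice order, and its join is a composition of
members of $\Phi$.
\end{lemma}
\begin{proof}
We start with two observations.
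\begin{itemize}
\item[(A)] The element $a(m)$ and its set of upper bounds are the same for
  all members of $\Phi$. Indeed, (P2) determines the heavy elements
  $v\le m$ and their common upper bounds, and $a(m)$ is the $\prec$-first
  of these bounds.
\item[(B)] Let $\phi,\psi\in\Phi$. If $x\le_\psi z$ and $x\not\le_\phi z$,
  then $x<_\psi v\le_\psi z$ for some heavy $v$. Otherwise, by (P3), a
  chain of covers from $x$ to $z$ for $\psi$ would also be one for $\phi$.
\end{itemize}

We claim that for each $u\in D$ the set $S_u=\{x: x\sqsubseteq u\}$ is
closed under each $\phi\in\Phi$. Suppose not, and choose $x,y\in S_u$ such
that $m=\phi(x,y)$ lies outside $S_u$ and is $\prec$-first with this
property. We have $m\le_\phi u$, but $m\not\le_\psi u$ for some
$\psi\in\Phi$. Let $S=\{z\in S_u: z\le_\phi m\}$. By (P2) and (A), the set
$S$ contains every heavy $v\le_\phi m$, and it contains $a(m)$ if that is
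defined. In particular $m$ is light. After replacing $x$ and $y$ by larger
elements, we may assume that both are $\le_\phi$-maximal in $S$.

By maximality there is no heavy $v$ with $x<_\phi v\le_\phi m$. So (B)
gives $x\sqsubseteq z$ whenever $x\le_\phi z\le_\phi m$, and the same holds
for $y$. Thus $\psi(x,y)\le_\psi m$. The inequality is strict because
$\psi(x,y)\le_\psi u$. Hence $x,y\le_\psi g'$ for some lower cover $g'$ of
$m$; recall that $m$ has the same lower covers for $\phi$ and $\psi$.
Since $\phi(x,y)=m$, we may assume by symmetry that $x\not\le_\phi g'$.

By (B) there is a heavy $v$ with $x<_\psi v\le_\psi g'$. Hence $a=a(m)$ is
defined and $x<_\psi a$. As $a\in S$ and $a\ne x$, the maximality of $x$
gives $x\not\le_\phi a$. Let $g$ be a lower cover of $m$ with
$x\le_\phi g$. Then also $x\le_\psi g$, so $a$ and $g$ have a meet $z$ for
$\psi$, and $x\le_\psi z$. By (P4), $z$ is their meet for $\phi$ too.
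Hence $z\le_\phi a$, and so $x\not\le_\phi z$.

Applying (B) again, we find a heavy $v'$ with
$x<_\psi v'\le_\psi z\le_\psi g$. By (P2) we have $v'\le_\phi g$, so
$v'\in S$ and $\phi(x,v')\le_\phi g\prec m$. By the choice of $m$, the
element $\phi(x,v')$ lies in $S$, and by maximality it equals $x$. Thus
$v'\le_\phi x<_\psi v'$, which contradicts (P1). This proves the claim.

Now let $x,y\in D$. Start with $z=x$ and perform $d$ rounds. In each
round, replace $z$ by $\phi(\phi(z,x),y)$ for each $\phi\in\Phi$ in turn.
The final value of $z$, as a function of $x$ and $y$, is a composition of
members of $\Phi$. Every change moves $z$ upwards in $\prec$, so some
round changes nothing. From then on $z$ is fixed and $x,y\sqsubseteq z$.
If $x,y\sqsubseteq u$, then by the claim $z$ stays in $S_u$ throughout.
Hence the final $z$ is the least upper bound of $x$ and $y$ for
$\sqsubseteq$.
\end{proof}

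\begin{proof}[Proof of Theorem~\ref{the:upper}]
Let $\{R_1,\dots,R_h\}$ be an obstruction with witnesses
$\phi_1,\dots,\phi_h$. Suppose that a set $\Phi$ of $d^2+2$ witnesses has
a common profile. As long as deleting one member of $\Phi$ enlarges the
intersection of the orders, delete it. This happens at most $d^2$ times,
so at least two members remain. Let $\theta$ be the semilattice operation
that Lemma~\ref{lem:merge} yields for the final set $\Phi$.

For each $i$, the set $\Phi\setminus\{\phi_i\}$ has the same intersection
of orders as $\Phi$. Hence $\theta$ is a composition of witnesses other
than $\phi_i$, and it preserves $R_i$. So $\theta$ preserves the whole
obstruction, a contradiction. Therefore $h$ is at most $d^2+1$ times the
number of profiles. The theorem follows from Lemma~\ref{lem:count} and
Proposition~\ref{pro:branch}.
\end{proof}

\section{Hardness of Backdoor Detection}\label{sec:hard}

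All our lower bounds come from one reduction. We first describe the gadget
that it needs, and then build this gadget for each base class.

\subsection{The Reduction}

\begin{definition}
A \emph{switch} for $\PP$ over $D$ consists of a language $\Gamma_0$, a
relation $R$ of arity at least two, a set $U$, and for each $u\in U$ an
operation $\phi_u$ with property $\PP$ and a tuple $t_u$ of the arity of
$R$. The tuples $t_u$ are distinct. With $R_S=R\cup\{t_u:u\in S\}$ for
$S\subseteq U$, we require:
\begin{itemize}
\item[(S1)] if $u\in S$, then $\phi_u$ is a polymorphism of
  $\Gamma_0\cup\{R_S\}$;
\item[(S2)] every $\phi_u$ preserves every slice of every $R_S$;
\item[(S3)] $\Gamma_0\cup\{R\}$ has no polymorphism with property $\PP$.
\end{itemize}
\end{definition}

Note that $R_S\cap R_{S'}=R_{S\cap S'}$. Hence, for $U\neq\emptyset$, the
language $\Gamma_0\cup\{R_{U\setminus\{u\}}:u\in U\}$ is not in $\CC_\PP$
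by (S3). By (S1), it enters $\CC_\PP$ when any one of the relations
$R_{U\setminus\{u\}}$ is removed. Thus a switch gives
\begin{equation}\label{eq:helly}
  h_\PP(d)\ge|U|.
\end{equation}

In \textsc{Hitting Set} we are given a family $\QQ$ of subsets of a set
$U$ and an integer $k$, and we ask for a set of at most $k$ elements that
meets every member of $\QQ$.

\begin{lemma}\label{lem:reduction}
Let a switch for $\PP$ over $D$ and a \textsc{Hitting Set} instance
$(U,\QQ,k)$ on its index set be given, with $k\le|U|$ and
$\QQ\neq\emptyset$. Put $s=\max\{1,\lceil\log_d|\QQ|\rceil\}$. In
polynomial time we can construct an equivalent instance $(I,k+s)$ of
\DET{\PP} over $D$, whose arity exceeds that of the switch by at most $s$.
\end{lemma}
\begin{proof}
Put $k'=k+s$. Fix a surjection $\zeta\mapsto Q_\zeta$ from $D^s$ onto
$\QQ$. Let $R^*$ consist of all concatenations of a tuple $\zeta\in D^s$
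with a tuple of $R_{Q_\zeta}$. It has polynomial size because
$d^s\le d|\QQ|$. The instance $I$ has variables $z_1,\dots,z_s$, a
variable $x_u$ for each $u\in U$, and the following constraints. Every
position in a scope that is not specified holds a \emph{private} variable,
which occurs nowhere else.
\begin{enumerate}
\item For each relation in $\Gamma_0$, there are $k'+1$ constraints with
  this relation.
\item For each $i\le s$, there are $k'+1$ constraints with relation $R$
  and first variable $z_i$.
\item There are $k'+1$ constraints with relation $R^*$ and first variables
  $z_1,\dots,z_s$.
\item For each $u\in U$, there is one constraint $c_u$ with relation
  $R_{U\setminus\{u\}}$ and first variable $x_u$.
\end{enumerate}

Let $X$ be a hitting set of size at most $k$, and let
$B=\{z_1,\dots,z_s\}\cup\{x_u:u\in X\}$. Given $\tau\colon B\to D$, put
$\zeta=(\tau(z_1),\dots,\tau(z_s))$ and choose $u\in X\cap Q_\zeta$. The
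language of $I[\tau]$ consists of $\Gamma_0$, the relation $R_{Q_\zeta}$,
the relations $R_{U\setminus\{v\}}$ with $v\notin X$, and slices of
relations $R_S$. By (S1) and (S2), $\phi_u$ preserves all of them. So $B$
is a strong $\CC_\PP$-backdoor set of size at most $k'$.

Conversely, let $B$ be such a set. In each group of $k'+1$ constraints,
some constraint has no private variable in $B$. Hence the language of
every $I[\tau]$ contains $\Gamma_0$. If some $z_i$ were missing from $B$,
it would also contain $R$, contrary to (S3). So all $z_i$ lie in $B$.
Therefore the set $X$ of those $u$ for which $B$ meets the scope of $c_u$
has at most $k$ elements.

Suppose that $X\cap Q_\zeta=\emptyset$, and let $\tau$ assign $\zeta$ to
$z_1,\dots,z_s$. The language of $I[\tau]$ contains $R_{Q_\zeta}$ and all
$R_{U\setminus\{u\}}$ with $u\in Q_\zeta$. Their intersection is $R$, so
$I[\tau]\notin\CC_\PP$ by (S3). Hence $X$ is a hitting set.
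\end{proof}

Let $\lambda(d)$ be $d^\gamma$ or $d^\gamma\log d$, for a rational constant
$\gamma>1$. We say that $\PP$ has \emph{switches of order $\lambda$} if,
for every sufficiently large integer $t$, we can construct in time
$2^{O(\lambda(t))}$ a switch with $d=\Theta(t)$, with
$|U|=2^{\Theta(\lambda(d))}$, and with relations of arity $d^{O(1)}$.

\begin{lemma}\label{lem:hard}
Suppose that $\PP$ has switches of order $\lambda$.
\begin{itemize}
\item[(a)] Unless $\FPT=\WW$, there is no computable $f$ such that
  \DET{\PP} can be solved in time
  $(2^{o(\lambda(d))}r)^{f(k)}\,2^{O(\lambda(d))}n^{O(1)}$.
\item[(b)] Under SH, there is no $\varepsilon>0$ such that it can be solved
  in time $2^{O(kd^{\gamma-\varepsilon})}r^{O(k)}\,2^{d^{O(1)}}n^{O(1)}$.
\end{itemize}
\end{lemma}
\begin{proof}
Both parts start from a known reduction that produces few sets;
see~\cite{Lin} for the first and~\cite{PW} for the second.

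(a) We use the W[1]-hard problem \textsc{Multicolored Clique}~\cite{FHRV}.
Let the graph have $N$ vertices, named by bit strings of length
$\lceil\log N\rceil$, and $\kappa\ge3$ colors. Let $E_{ij}$ be the set of
edges between colors $i$ and $j$. The family $\QQ$ contains every $E_{ij}$.
For each ordered triple $(i,j,j')$ of distinct colors and each bit
position, it also contains the following set: the edges of $E_{ij}$ whose
end of color $i$ has a $0$ in that position, together with the edges of
$E_{ij'}$ whose end of color $i$ has a $1$ there. A hitting set of size at
most $k=\binom\kappa2$ takes exactly one edge from each $E_{ij}$. Such a
choice meets the other sets if and only if its edges agree on their ends
of each color, that is, form a clique.

Take the first switch with $|U|\ge N^2$, and identify the edges with
elements of $U$. Then $\lambda(d)=\Theta(\log N)$. Since
$|\QQ|=O(\kappa^3\log N)\le\kappa^3d^{O(1)}$, Lemma~\ref{lem:reduction}
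yields an instance with parameter $k'=O(\kappa^2)$, size $N^{O(1)}$, and
arity at most $k'+d^{O(1)}$. The assumed algorithm solves it in time
$f'(\kappa)\,2^{f'(\kappa)\lambda(d)/\iota(d)}N^{O(1)}$, where $f'$ is
computable and $\iota$ is computable, nondecreasing, and unbounded. If
$\iota(d)\ge f'(\kappa)$, the middle factor is polynomial in $N$.
Otherwise $d$, and with it this factor, is bounded by a computable
function of $\kappa$. So $\FPT=\WW$.

(b) We may assume that $\varepsilon<1$ and that the factor $2^{d^{O(1)}}$
is $2^{O(d^a)}$ for an integer $a\ge\gamma+1$. Given a 3-CNF formula with
$N$ variables, take the switch for $t=\lceil N^{1/(2a)}\rceil$. Put
$\ell=\lfloor\log(|U|/N)\rfloor=\Omega(d^\gamma)$, and split the variables
into $k=\lceil N/\ell\rceil$ groups of size at most $\ell$. There are at
most $N2^\ell\le|U|$ pairs of a group and an assignment of that group, and
we identify them with elements of $U$. For each group, $\QQ$ contains the
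set of all its pairs. For each clause, $\QQ$ contains the set of pairs
that satisfy it. A hitting set of size at most $k$ exists if and only if
the formula is satisfiable.

Here $|\QQ|=O(N^3)$, so $s=O(1)$. Lemma~\ref{lem:reduction} gives
$k'=O(N/d^\gamma)$, $r=d^{O(1)}$, and $n=2^{O(\sqrt N)}$. The logarithm of
the total running time is
\[
  O\bigl(N/d^{\varepsilon}+(N/d^\gamma)\log d+\sqrt N\bigr)
  =O\bigl(N^{1-\varepsilon/(2a)}\bigr),
\]
which contradicts SH.
\end{proof}

\subsection{Semilattices}

\begin{theorem}\label{the:sl}
We have $h_\SL(d)\ge2^{\Omega(d^{5/4})}$. Moreover, \DET{\SL} cannot be
solved
\begin{itemize}
\item[(a)] in time $(2^{o(d^{5/4})}r)^{f(k)}\,2^{O(d^{5/4})}n^{O(1)}$ for
  any computable $f$, unless $\FPT=\WW$;
\item[(b)] in time
  $2^{O(kd^{5/4-\varepsilon})}r^{O(k)}\,2^{d^{O(1)}}n^{O(1)}$ for any
  $\varepsilon>0$, unless SH fails.
\end{itemize}
\end{theorem}

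We first explain the idea. A bit is stored in the join of two elements $x$
and $y$, which is either $\sigma^0$ or $\sigma^1$. A composition of
semilattices that disagree on this bit can send $x$ and $y$ to a top
element $\top$. We make such a composition non-associative by keeping $x$
and $y$ below some $\ell<\top$. To store many more than $d$ bits, all these
elements must be shared among many bits, and the plane arranges this.

\begin{proof}
By~\eqref{eq:helly} and Lemma~\ref{lem:hard}, it suffices to construct
switches of order $d^{5/4}$. We give one with $d=4p^4+1$ for each prime
$p\ge7$, which is enough by Bertrand's postulate.

\medskip\noindent\emph{The plane.}
The \emph{points} are the elements of $X=(\mathbb Z/p^2\mathbb Z)^2$. The
\emph{lines} are the $p^4$ sets
$\{(\xi,a\xi+b):\xi\in\mathbb Z/p^2\mathbb Z\}$. The residue of $\xi$
modulo $p$ divides each line into $p$ \emph{segments} of $p$ points. For
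$(a,b)\ne(a',b')$, the solutions of $(a-a')\xi=b'-b$ form the empty set, a
single value, or a residue class modulo $p$. Hence:
\begin{itemize}
\item[(G)] Two distinct lines meet in at most one point or in a segment.
  Consequently, a line that contains two points of a segment contains the
  segment, and two distinct segments share at most one point.
\end{itemize}
A segment of the line $(a,b)$ lies on one line of slope $a'$ for each
$a'\equiv a\pmod p$, and on no other line. So each segment lies on $p$
lines, and there are $p^4$ segments.

\medskip\noindent\emph{The semilattices.}
For each segment $\sigma$, choose $(p-5)/2$ disjoint pairs of its points
and assign to them distinct lines through $\sigma$. Let $E$ index all
these pairs, over all segments. For $e\in E$ we write $x_e,y_e$ for the two
points, $\sigma_e$ for the segment, and $\ell_e$ for the line. Then
$|E|=p^4(p-5)/2$. We put $U=\{0,1\}^E$.

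Let $w\in U$. At each segment $\sigma$ we color the points of $\sigma$ and
the lines through $\sigma$ with $0$ and $1$. The color of $x_e$, $y_e$, and
$\ell_e$ at $\sigma_e$ is $w_e$. Among the five remaining points of
$\sigma$, two fixed ones get color $0$ and the others color $1$. The
remaining lines through $\sigma$ get color $0$.

The domain $D$ consists of the points, the lines, two symbols
$\sigma^0,\sigma^1$ for each segment $\sigma$, and a symbol $\top$.
Depending on $w$, we represent its elements by subsets of $X$:
\begin{itemize}
\item $[x]=\{x\}$ for a point $x$, and $[\top]=X$;
\item $[\sigma^\beta]$ is the set of points of $\sigma$ that have color
  $\beta$ at $\sigma$;
\item $[\ell]$ is the union, over the segments $\sigma\subseteq\ell$, of
  the sets $[\sigma^\beta]$, where $\beta$ is the color of $\ell$ at
  $\sigma$.
\end{itemize}
Each $[\sigma^\beta]$ has between $2$ and $p$ points, and each $[\ell]$ has
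between $2p$ and $p^2$. Together with (G), this shows that distinct
elements are represented by distinct sets.

A nonempty intersection of two of these sets is again one of them. This is
clear if the intersection is a single point or one of the sets is $X$.
Otherwise, by (G), the intersection of two distinct sets lies in a segment
$\sigma$ that each of them meets in $[\sigma^0]$ or in $[\sigma^1]$. It
therefore equals $[\sigma^0]$ or $[\sigma^1]$. It follows that any two of
the sets have a smallest common superset in the family. This defines a
semilattice operation $\phi_w$ on $D$.

By (G), no set of the family other than $X$ contains points of $\sigma$ of
both colors. For $e\in E$, $\sigma=\sigma_e$, and $\beta=w_e$, the join
$\vee$ of $\phi_w$ therefore satisfies
\begin{equation}\label{eq:table}
  x_e\vee y_e=\sigma^\beta<\ell_e<\top,\qquad
  x_e\vee\sigma^{1-\beta}=y_e\vee\sigma^{1-\beta}
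  =\sigma^0\vee\sigma^1=\top .
\end{equation}

\medskip\noindent\emph{The relations.}
For each $e\in E$ and each
$(v,v')\in\{(x_e,\ell_e),(y_e,\ell_e),(\ell_e,\top)\}$, the language
$\Gamma_0$ contains the relation $\{(v,v'),(v',v),(v',v')\}$. A semilattice
operation preserves it if and only if $v\le v'$ in its order. The relation
$R$ has two coordinates for each $e\in E$. Let
\[
  \alpha=(x_e,y_e)_{e\in E},\qquad \alpha'=(y_e,x_e)_{e\in E},\qquad
  t_w=(\sigma_e^{w_e},\sigma_e^{w_e})_{e\in E},\qquad
  \Omega=\prod_{e\in E}\{\sigma_e^0,\sigma_e^1,\top\}^2 .
\]
Let $Z$ be the set of tuples in $\Omega$ with at least one entry $\top$,
and put $R=\{\alpha,\alpha'\}\cup Z$.

For (S1), note that $\phi_w$ is a polymorphism of $\Gamma_0$
by~\eqref{eq:table}. Also by~\eqref{eq:table}, it maps $\alpha,\alpha'$ to
$t_w$. It maps $\alpha$ or $\alpha'$ together with a tuple of $\Omega$ into
$Z\cup\{t_w\}$, and it maps two distinct tuples of $\Omega$ into $Z$.

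For (S2), let $\Omega'$ be $\Omega$ without its first coordinate. A slice
of $R_S$ either has at most one tuple, or is a subset of $\Omega'$ that
contains every tuple with an entry $\top$. The join of two distinct tuples
of $\Omega'$ lies in $\Omega'$ and has such an entry.

For (S3), let $\phi$ be a semilattice polymorphism of $\Gamma_0$. Then
$\phi(x_e,y_e)\le_\phi\ell_e<_\phi\top$ for all $e$, so
$\phi(\alpha,\alpha')\notin Z$. By commutativity, the two entries of
$\phi(\alpha,\alpha')$ that belong to $e$ are equal, so this tuple is
neither $\alpha$ nor $\alpha'$. Thus $\phi$ does not preserve $R$.

Finally, $|E|=\Theta(d^{5/4})$, the relation $R$ has arity $2|E|$ and at
most $9^{|E|}+2$ tuples, and the construction takes time $2^{O(|E|)}$.
\end{proof}

\subsection{2-Semilattices and Higher Arities}

Without full associativity, almost every entry of the operation table can
be chosen independently.

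\begin{theorem}\label{the:tsl}
We have $h_\TSL(d)=d^{(1/2-o(1))d^2}$. Unless $\FPT=\WW$, there is no
computable $f$ such that \DET{\TSL} can be solved in time
$(2^{o(d^2\log d)}r)^{f(k)}\,d^{O(d^2)}n^{O(1)}$.
\end{theorem}
\begin{proof}
There are $d^{\binom d2}$ idempotent commutative binary operations, which
gives the upper bound on $h_\TSL$. We construct switches of order
$d^2\log d$.

For $q\ge2$, let $D$ be the disjoint union of sets $A_1,\dots,A_q$ of size
$\lceil\log q\rceil$, a set $K$ of size $q$, and
$W=\{1,\dots,q\}\times\mathbb Z/3\mathbb Z$. A \emph{cross pair} consists
of two elements from different sets $A_i$. Let $U$ be the set of all maps
from unordered cross pairs to $K$. Then $d=q(\lceil\log q\rceil+4)$ and
$|U|=d^{(1/2-o(1))d^2}$, and the ratio of consecutive values of $d$ tends
to $1$.

For $w\in U$ we define an idempotent commutative operation $\phi_w$,
written as a product, by the following rules for distinct arguments.
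\begin{itemize}
\item For a cross pair, $aa'=w(\{a,a'\})$. Within $A_i$, the product is
  the maximum in a fixed linear order.
\item For $\mu,\mu'\in K$, $a\in\bigcup_iA_i$, and $z\in W$, we put
  $a\mu=\mu$, $\mu\mu'=(1,0)$, and $\mu z=z$.
\item Within $W$, $(i,\beta)(j,\beta+1)=(j,\beta+1)$ and
  $(i,\beta)(j,\beta)=(\max\{i,j\},\beta)$.
\item For $a\in A_i$, we put $a(i,\beta)=(i,\beta)$, and
  $a(j,\beta)=(i,\beta+1)$ if $j\ne i$.
\end{itemize}
A product differs from both its arguments only for a cross pair, for two
elements of $K$, and in the last case of the last rule. In these three
cases the rules give $x(xy)=y(xy)=xy$. Hence $\phi_w$ is a 2-semilattice
operation.

For $a\in A_i$ and $z=(j,\beta)$ with $j\ne i$, the language $\Gamma_0$
contains $\{(a,z),(z,a),(z',z')\}$, where $z'=(i,\beta+1)$. Every $\phi_w$
preserves these relations. The coordinates of $R$ are the ordered cross
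pairs $(a,a')$. At this coordinate the tuples $\alpha$, $\alpha'$, and
$t_w$ have the entries $a$, $a'$, and $w(\{a,a'\})$, respectively. Let
$\Omega$ be the set of all tuples over $K\cup W$, let $Z$ consist of those
with an entry in $W$, and put $R=\{\alpha,\alpha'\}\cup Z$.

The operation $\phi_w$ maps $\alpha,\alpha'$ to $t_w$. It maps $\alpha$ or
$\alpha'$ together with $t\in\Omega$ into $Z\cup\{t\}$, and it maps two
distinct tuples of $\Omega$ into $Z$. This gives (S1). A slice of $R_S$
with more than one tuple consists of tuples over $K\cup W$ and contains all
those with an entry in $W$. This gives (S2).

For (S3), let $\phi$ be a 2-semilattice polymorphism of $\Gamma_0$. If
$a\in A_i$, $z=(j,\beta)$, and $j\ne i$, then
$\phi(a,z)=(i,\beta+1)\ne z$. Suppose that $\phi(a,a')=z\in W$ for a cross
pair. Then $\phi(a,z)=\phi(a',z)=z$, so $a$ and $a'$ lie in the same $A_j$,
a contradiction. Hence $\phi(\alpha,\alpha')\notin Z$. By commutativity,
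this tuple is neither $\alpha$ nor $\alpha'$.

The relation $R$ has arity at most $d^2$, so the switch can be built in
time $d^{O(d^2)}$. Now apply~\eqref{eq:helly} and Lemma~\ref{lem:hard}(a).
\end{proof}

For $c\ge2$, call a tuple $(a_1,\dots,a_c)$ of natural numbers
\emph{active} if $a_i\equiv i\pmod{c+1}$ for all $i$. A $c$-ary operation
on a finite set $D\subseteq\mathbb N$ with $0\in D$ has property $\PP_c$ if
it is idempotent, maps active tuples to positive multiples of $c+1$, and
maps all other non-constant tuples to $0$.

\begin{theorem}\label{the:arity}
For each $c\ge2$, $\PP_c$ is a tractable polymorphism property with
$h_{\PP_c}(d)=2^{\Theta(d^c\log d)}$. Unless $\FPT=\WW$, there is no
computable $f$ such that \DET{\PP_c} can be solved in time
$(2^{o(d^c\log d)}r)^{f(k)}\,d^{O(d^c)}n^{O(1)}$.
\end{theorem}
\begin{proof}
Let $\phi$ have property $\PP_c$, let $x\ne y$, and put
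$z=\phi(x,y,\dots,y)$. Since $c+1$ divides $z$, no tuple starting with $z$
is active. If $z\ne x$, this gives $\phi(z,x,\dots,x)=0$. If $z=x$, it
gives $z=0$, and again $\phi(z,x,\dots,x)=0$. Thus
$\phi(\phi(x,y,\dots,y),x,\dots,x)$ is the semilattice operation that sends
all pairs of distinct elements to $0$. So $\phi$ is tractable~\cite{JCG}.

For a switch, let $D=\{0,\dots,(c+1)q\}$ with $q\ge2$, let $K$ be the set
of positive multiples of $c+1$ in $D$, and let $L$ be the set of the $q^c$
active tuples. Put $U=K^L$ and $\Gamma_0=\emptyset$. For $w\in U$, let
$t_w=w$, and let $\phi_w$ be the operation with property $\PP_c$ that
extends $w$. Let $\alpha_i\in D^L$ send each active tuple to its $i$-th
entry. Let $Z$ be the set of tuples in $(K\cup\{0\})^L$ with an entry $0$,
and put $R=\{\alpha_1,\dots,\alpha_c\}\cup Z$.

Every operation on $D$ with property $\PP_c$ is some $\phi_w$, and
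$\phi_w(\alpha_1,\dots,\alpha_c)=w\notin R$. This gives (S3). Any other
sequence of $c$ tuples of $R_U$, not all equal, has no active column and is
mapped into $Z$. This gives (S1). A slice with more than one tuple consists
of tuples over $K\cup\{0\}$ and contains all those with an entry $0$, which
gives (S2). These switches have order $d^c\log d$. The theorem follows
from~\eqref{eq:helly}, the bound $|P|\le d^{d^c}$, and
Lemma~\ref{lem:hard}(a).
\end{proof}

\section{Comparison to Other Base Classes}

The classes treated in most detail in~\cite{GMOSZ} are those of min/max
operations (the semilattices of total orders), majority operations,
minority operations, and Mal'cev operations. For them the Helly number is
polynomial, as follows quickly from two known facts. A subset of $D^N$ that
is closed under a majority operation is determined by its binary
projections~\cite{BP}. Two nested subsets of $D^N$ that are closed under a
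common Mal'cev operation are equal if they have the same
\emph{signature}~\cite{BD}. The signature is the set of triples $(i,a,b)$
such that two tuples agree before position $i$ and have the entries $a$ and
$b$ there. In both cases a strictly decreasing chain of sets closed under
one such operation has length $O(N^2d^2)$.

\begin{proposition}
Let $\CC_\PP$ be a union of some of the min/max, majority, minority, and
Mal'cev classes. Then $h_\PP(d)=O(d^8)$, and \DET{\PP} can be solved in
time $d^{O(k)}r^k\,d^{O(d^3)}n^{O(1)}$.
\end{proposition}
\begin{proof}
The Helly number of a union is at most the sum of the Helly numbers, so
consider a single class. Let $\{R_1,\dots,R_h\}$ be an obstruction with
witnesses $\phi_1,\dots,\phi_h$. In the ternary cases, for $0\le i<h$, let
$T_i\subseteq D^{d^3}$ be the set of tables of the operations of the given
kind that preserve $R_1,\dots,R_i$. Each $T_i$ is closed under $\phi_h$,
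and $\phi_i\in T_{i-1}\setminus T_i$. Minority operations are Mal'cev
operations, so $h=O(d^8)$ in all three cases.

For min/max, let $T_i$ contain the commutative binary operations that
always return one of their arguments and preserve $R_1,\dots,R_i$. View
them as Boolean vectors indexed by pairs of values. The composition
$f(g(x,y),g'(x,y))$ is the coordinatewise majority of $f$, $g$, and $g'$,
so the same argument applies. The running time follows from
Proposition~\ref{pro:branch}.
\end{proof}

\section{Summary}

We have measured the price of heterogeneity in backdoor detection for CSP.
For semilattices the cost per backdoor variable, apart from the arity, is
at most $2^{d^{5/4+o(1)}}$, and under SH the exponent $5/4$ is optimal
(Theorems~\ref{the:upper} and~\ref{the:sl}). The lower bound from
$\FPT\ne\WW$ has the same exponent, but it allows a smaller factor outside
the branching than our algorithm uses. For 2-semilattices, and for one
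property of each arity $c\ge2$, the order of growth in $d$ of the exponent
in~\cite{GMOSZ} is optimal unless $\FPT=\WW$ (Theorems~\ref{the:tsl}
and~\ref{the:arity}).

Two questions remain. Our bounds on $\log h_\SL(d)$ differ by a factor of
$\log^2d$, and we do not know which is closer to the truth. We also do not
know whether the existence of a semilattice polymorphism can be decided in
time $2^{d^{5/4+o(1)}}n^{O(1)}$, which would improve the factor
$d^{O(d^2)}$ in Theorem~\ref{the:upper}.

\end{document}
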